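# Capacity and the Consistency of a Recursive Kernel Regression Estimate in Metric Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The recursive estimate $\sum_{i\le n}Y_iK(\rho(x,X_i)/h_i)/\sum_{i\le n}K(\rho(x,X_i)/h_i)$ of a regression $m(x)$ is studied for i.i.d. observations in an arbitrary separable metric space. The bandwidths are nonincreasing, and the kernel is nonincreasing and decays faster than every power. Suppose that $h_{Ln}\le h_n/2$ for some $L$ and all $n$, as is the case for $h_n=n^{-a}$. For $E|Y|<\infty$, the estimate then converges to $m(x)$ almost surely at almost every $x$ for which $\sum_nP\{\rho(x,X)\le h_n\}=\infty$. Neither continuity of $m$ nor the Lebesgue differentiation theorem is needed. Under the same bandwidth condition, weak and strong universal consistency are both equivalent to the vanishing of a capacity of the space. The estimate is universally consistent on all spaces with covering numbers $O(t^{-d})$ if and only if the bandwidth condition holds and $\sum h_n^d=\infty$. In contrast, there is a compact set of box dimension zero on which the nonrecursive estimate is not universally consistent for any such kernel and any deterministic bandwidths. For kernels of bounded support, strong $L_p$ consistency, $p>1$, is obtained under the same two conditions.

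*AMS subject classification:* 62G08, 62G20, 28A15.

*Key words and phrases:* recursive estimate, universal consistency, metric space, capacity, maximal inequality.

## 1. Introduction

Let $(\mathcal X,\rho)$ be a separable metric space, and let $(X,Y),(X_1,Y_1),(X_2,Y_2),\dots$ be independent and identically distributed in $\mathcal X\times R$, with $E|Y|<\infty$. Write $\mu$ for the law of $X$ and $S_t(x)$ for the closed ball of radius $t$ about $x$. We estimate $m(x)=E\{Y|X=x\}$ by

$$\hat m_n(x)=\frac{\sum_{i=1}^nY_iK(\rho(x,X_i)/h_i)}{\sum_{i=1}^nK(\rho(x,X_i)/h_i)},$$

where $0/0=0$. Replacing every $h_i$ by $h_n$ gives the nonrecursive (Nadaraya–Watson) estimate $\bar m_n$. An estimate is *weakly (strongly) consistent* if it converges to $m(x)$ in probability (almost surely) at almost every $(\mu)$ $x$. It is *universally* consistent on $\mathcal X$ if this holds for all distributions with $E|Y|<\infty$.

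In $R^d$, the estimate $\hat m_n$ was studied by Devroye and Wagner [4] and by Krzyżak and Pawlak [13]. Greblicki and Pawlak [6] gave necessary and sufficient conditions for its weak consistency, which for nonincreasing bandwidths read $h_n\to0$ and $\sum h_n^d=\infty$. They showed that these also give strong consistency when $E|Y|^{1+\delta}<\infty$. Walk [19] obtained strong consistency for $E|Y|<\infty$ with suitable kernels and bandwidths, and Györfi, Kohler and Walk [7] treated the $L_2$ error.

The pointwise results rest on the Lebesgue–Besicovitch theorem, by which averages of $m$ over small balls converge to $m$. In a metric space that theorem can fail (Preiss [16, 17]). Differentiation therefore appears as a hypothesis in the work of Abraham *et al.* [1], Cérou and Guyader [3], and Forzani *et al.* [5] on kernel and nearest neighbor rules. Amiri *et al.* [2] studied recursive estimates for functional data under regularity assumptions on $m$ and on the measures of small balls.

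For nearest neighbors the hypothesis cannot be dropped. Pestov [15] proved that the $k$-nearest neighbor classifier is universally consistent in a complete separable space if and only if the differentiation theorem holds there for every locally finite measure. This excludes even the Heisenberg group. Where the theorem does hold, mean square consistency can still fail (Györfi *et al.* [8]). Rules that are consistent in the integrated sense in every separable space have been built from Voronoi partitions [9, 10].

In this article we show that the recursive estimate needs no differentiation hypothesis. For nonincreasing bandwidths and the kernels of Section 2, the relevant conditions are

$$h_{Ln}\le h_n/2\quad\text{for some integer $L$ and all }n, \tag{1}$$

and

$$\sum_{n=1}^\infty\mu(S_{h_n}(x))=\infty. \tag{2}$$

Under (1), $\hat m_n(x)\to m(x)$ almost surely at almost every $x$ satisfying (2), whatever the space and the distribution (Theorem 1). Universal consistency, weak or strong, is then equivalent to zero capacity (Theorem 2). For example, $h_n=n^{-1/s}$ works in every separable space of Hausdorff dimension less than $s$. For kernels of bounded support we also prove a maximal inequality and strong $L_p$ consistency, $p>1$ (Theorem 3).

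Both the recursion and condition (1) are essential. We exhibit one compact subset of $\ell_2$ on which $\hat m_n$ is strongly universally consistent for every $h_n=n^{-a}$, $a>0$. On that set universal consistency fails for $\bar m_n$ with any deterministic bandwidths, for the nearest neighbor classifier, and for $\hat m_n$ whenever (1) is violated (Theorem 4). It follows that $\hat m_n$ is universally consistent on all spaces with covering numbers $O(t^{-d})$ if and only if (1) holds and

$$\sum_{n=1}^\infty h_n^d=\infty \tag{3}$$

(Theorem 5).

The reason is that a recursive estimate keeps its old bandwidths. With the window kernel and $h_i=i^{-1/s}$, the total weight given to distance $t$ is about $\min(n,t^{-s})$. The expected numerator and denominator are thus truncated Riesz potentials, and their ratio can be controlled by a maximum principle in place of a covering theorem.

The results have two limits. Condition (1) forces polynomial decay of $h_n$, so (2) excludes distributions, such as Wiener measure, whose small ball probabilities decay faster than every power. Also, (1) need not be necessary in a particular space. By [6], it is not necessary in $R^d$.

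## 2. Lemmas

Throughout, the bandwidths of $\hat m_n$ are positive and nonincreasing. The kernel $K:[0,\infty)\to[0,1]$ is nonincreasing, and

$$c:=K(1)>0,\qquad \lim_{t\to\infty}t^qK(t)=0\quad\text{for all }q. \tag{4}$$

Up to scaling, this includes the window, Epanechnikov and Gaussian kernels. Let $k_0=1$ and $k_j=K(2^{j-1})$ for $j\ge1$. Then $K(u)\le k_j$ when $j$ is the least nonnegative integer with $u\le 2^j$. Define

$$N_n(t)=1+\#\{i\le n:h_i\ge t\},\qquad G_n(t)=\sum_{i=1}^nK(t/h_i),$$

and $N=N_\infty$, so that $N_n=\min(n+1,N)$. Put

$$D_n(x)=\int N_n(\rho(x,y))\,\mu(dy)=1+\sum_{i=1}^n\mu(S_{h_i}(x)),\qquad V_n(x)=\int G_n(\rho(x,y))\,\mu(dy).$$

Let $\Delta$ be the set of points satisfying (2), that is, $\Delta=\{x:D_n(x)\to\infty\}$.

In this section (1) is assumed. Then $h_n\to0$, so $N(t)<\infty$ for $t>0$. By (4), $\kappa=\sum_jk_jL^j$ is finite.

**Lemma 1.** *For $1\le n\le\infty$ and $t\ge0$,*

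$$N_n(t/2)\le LN_n(t),\qquad c(N_n(t)-1)\le G_n(t)\le\kappa N_n(t).$$

*Consequently,*

$$c(D_n(x)-1)\le V_n(x)\le\kappa D_n(x). \tag{5}$$

*Proof.* The first inequality is trivial for $t=0$. If $t>0$ and $\nu=N(t)$, then $h_\nu<t$. Hence $h_{L\nu}<t/2$ and $N(t/2)\le L\nu$. Taking the minimum with $n+1$ gives the first inequality. The lower bound on $G_n$ follows from $K\ge c$ on $[0,1]$. Finally, $G_n(t)\le\sum_jk_jN_n(2^{-j}t)\le\kappa N_n(t)$. ∎

In particular, (2) is unchanged when all bandwidths are multiplied by a constant, so $K(1)>0$ is only a normalization.

For $f\in L_1(\mu)$ let

$$f^*(x)=\sup_n\frac1{D_n(x)}\int N_n(\rho(x,y))|f(y)|\,\mu(dy).$$

**Lemma 2.** *For every $\lambda>0$,*

$$\mu\{f^*>\lambda\}\le\frac{4L}{\lambda}\int|f|\,d\mu.$$

For one fixed kernel obeying a weak maximum principle, a weak type bound for the ratio of two potentials is known; see Quinn and Verbitsky [18, Lemmas 3.5 and 5.10]. We adapt the nearest point argument used there for the maximum principle, allowing the truncation level $n$ to depend on $x$.

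**Lemma 3.** *For every $f\in L_1(\mu)$ and almost every $(\mu)$ $x\in\Delta$,*

$$\lim_{n\to\infty}\frac1{V_n(x)}\int G_n(\rho(x,y))f(y)\,\mu(dy)=f(x).$$

This is the counterpart of Lemma 2 of [6], which is deduced there from the convergence of the individual kernel averages. Here the individual averages may diverge on a set of positive measure. Lemmas 2 and 3 are proved in the Appendix.

**Lemma 4.** *Let $\varphi\ge0$ be nonincreasing on $[1,\infty)$. For every $y\in\mathcal X$ and every integer $j\ge0$,*

$$\sum_{n=1}^\infty\int_{\rho(x,y)\le2^jh_n}\varphi\big(L^{j+1}D_n(x)\big)\,\mu(dx)\le\int_1^\infty\varphi(u)\,du.$$

*Proof.* Let $a_n=\mu(S_{2^jh_n}(y))$ and $s_n=1+a_1+\dots+a_n$. If $\rho(x,y)\le2^jh_n$, then $S_{2^jh_i}(y)\subset S_{2^{j+1}h_i}(x)$ for all $i\le n$. By Lemma 1,

$$s_n\le\int N_n(2^{-j-1}\rho(x,z))\,\mu(dz)\le L^{j+1}D_n(x).$$

The sum in the lemma is therefore at most $\sum_na_n\varphi(s_n)\le\int_1^\infty\varphi$. ∎

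## 3. Weak and Strong Consistency

**Theorem 1.** *Let (1) hold and let $E|Y|<\infty$. Then*

$$\hat m_n(x)\to m(x)\ \text{ almost surely, for almost every $(\mu)$ $x$ satisfying (2).}$$

*Conversely, let $Y$ be independent of $X$ and uniform on $\{0,1\}$. Then at no point violating (2) does $\hat m_n(x)$ converge in probability to $m(x)=1/2$.*

*Proof.* Write $K_i=K(\rho(x,X_i)/h_i)$ and $Z_i=Y_iK_i$. Let $A_n=\sum_{i\le n}Z_i$ and $B_n=\sum_{i\le n}K_i$, so that $\hat m_n=A_n/B_n$ and $EB_n=V_n$. We omit the argument $x$ when it is fixed. It suffices to show, for $Y\ge0$, that

$$A_n/V_n\to m(x)\quad\text{almost surely, for almost every }x\in\Delta. \tag{6}$$

Indeed, (6) can then be applied to $Y^+$, $Y^-$ and the constant $1$.

We truncate $Z_n$ at the level $D_n$, in the manner of the weighted strong law of Jamison, Orey and Pruitt [12]. Fix $y\in\mathcal X$ and $v\ge0$. We have

$$\min\Big\{1,\frac{v^2K^2(\rho(x,y)/h_n)}{D_n^2(x)}\Big\}\le\sum_{j\ge0}I_{\{\rho(x,y)\le2^jh_n\}}\,\varphi_j\big(L^{j+1}D_n(x)\big),$$

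where $\varphi_j(u)=\min\{1,b_j^2/u^2\}$ and $b_j=vk_jL^{j+1}$. Note that $\int_0^\infty\varphi_j=2b_j$. By Lemma 4, the left side, summed over $n$ and integrated over $x$, is at most $2L\kappa v$. Integrating $(y,v)$ with respect to the law of $(X,Y)$ gives

$$\int\sum_{n=1}^\infty E\min\{1,Z_n^2/D_n^2\}\,\mu(dx)\le2L\kappa\,EY<\infty. \tag{7}$$

Take $x\in\Delta$ at which the series in (7) converges, and set $Z_n'=Z_nI_{\{Z_n\le D_n\}}$. Then

$$\sum_nP\{Z_n\ne Z_n'\}<\infty,\qquad \sum_n\operatorname{var}(Z_n')/D_n^2<\infty.$$

The Borel–Cantelli lemma and Kolmogorov's strong law give $D_n^{-1}\sum_{i\le n}(Z_i-EZ_i')\to0$ almost surely. By (5),

$$\frac1{V_n}\sum_{i=1}^n(Z_i-EZ_i')\to0\quad\text{almost surely}. \tag{8}$$

For an integer $M$, let $m_M(x)=E\{YI_{\{Y>M\}}|X=x\}$. Since $Z_i\le Y_i$, and $D_i\ge M$ for all large $i$, we have for those $i$

$$0\le EZ_i-EZ_i'\le E\{K_i\,m_M(X_i)\}.$$

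Apply Lemma 3 to $m$ and to every $m_M$. For almost every $x\in\Delta$ and all $M$,

$$\frac1{V_n}\sum_{i=1}^nEZ_i\to m(x),\qquad\limsup_n\frac1{V_n}\sum_{i=1}^n(EZ_i-EZ_i')\le m_M(x).$$

As $m_M\to0$ almost everywhere, these relations and (8) prove (6).

For the converse, let $x\notin\Delta$. By (5), $B_\infty=\sum_iK_i$ has finite expectation, so $\hat m_n(x)$ converges almost surely. Condition on $X_1,X_2,\dots$. If $B_\infty=0$, the limit is $0$. Otherwise its conditional variance is $\sum_iK_i^2/(4B_\infty^2)>0$. Thus the limit differs from $1/2$ with positive probability. ∎

We now let the distribution vary. Say that $\mathcal X$ has *zero capacity* for $\{h_n\}$ if

$$\iint N(\rho(x,y))\,\mu(dx)\,\mu(dy)=\infty\quad\text{for every Borel probability measure $\mu$ on }\mathcal X. \tag{9}$$

The integral equals $1+\sum_nP\{\rho(X_1,X_2)\le h_n\}$. For $h_n=n^{-1/s}$, condition (1) holds with any integer $L\ge2^s$, and $N(t)=1+\lfloor t^{-s}\rfloor$. In this case (9) says that the Riesz $s$-capacity of $\mathcal X$ vanishes.

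**Theorem 2.** *Let (1) hold. The following are equivalent:*

(a) *$\hat m_n$ is weakly consistent for every distribution on $\mathcal X\times\{0,1\}$;*

(b) *$\hat m_n$ is strongly consistent for every distribution on $\mathcal X\times R$ with $E|Y|<\infty$;*

(c) *$\mathcal X$ has zero capacity for $\{h_n\}$.*

For $d>0$, let $\mathcal C_d$ be the class of metric spaces that are countable unions of sets, each of which can be covered by $O(t^{-d})$ sets of diameter at most $t$ as $t\to0$.

**Corollary.** (i) *Let (1) hold. If $\mathcal X\in\mathcal C_d$, then (3) implies (b). If $\mathcal X$ carries a probability measure with $\mu(S_t(x))\le Ct^d$ for all $x$ and $t$, then (a) implies (3).*

(ii) *Let $h_n=n^{-1/s}$. If the Hausdorff dimension of $\mathcal X$ is less than $s$, then (b) holds. If $\mathcal X$ is compact and its Hausdorff dimension exceeds $s$, then (a) fails.*

For example, in the Heisenberg group with the Korányi metric, balls of radius $t$ have Haar measure proportional to $t^4$. Under (1), the recursive estimate is strongly universally consistent there if and only if $\sum h_n^4=\infty$.

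*Proof of Theorem 2.* Clearly (b) implies (a). If the integral in (9) is finite for some $\mu$, then $D_\infty<\infty$ almost everywhere $(\mu)$, and (a) fails by the converse part of Theorem 1.

Now assume (c) and take any $\mu$. If $\mu(\Delta)<1$, some set $F=\{D_\infty\le M\}$ has positive measure. For the probability measure $\mu(\cdot\cap F)/\mu(F)$, the integral in (9) is at most $M/\mu(F)$, a contradiction. Hence $\mu(\Delta)=1$, and Theorem 1 gives (b). ∎

*Proof of the Corollary.* (i) The sets in the definition of $\mathcal C_d$, and the sets covering them, may be taken closed. Given $\mu$, one of the former, say $F$, has positive measure. For small $t$, partition $F$ into at most $Ct^{-d}$ Borel sets of diameter at most $t$. The Cauchy–Schwarz inequality gives

$$P\{\rho(X_1,X_2)\le t\}\ge\mu(F)^2t^d/C.$$

Thus (3) implies (9). For the measure in the second assertion, the integral in (9) is at most $1+C\sum h_n^d$.

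(ii) A metric space carrying a probability measure with $\iint\rho^{-s}\,d\mu\,d\mu<\infty$ has Hausdorff dimension at least $s$ [14, Theorem 4.27]. This gives the first assertion. A compact metric space of Hausdorff dimension greater than $d$ carries a probability measure with $\mu(S_t(x))\le Ct^d$ [11]. For the second assertion, take $d$ strictly between $s$ and the dimension, and apply (i). ∎

## 4. Consistency in $L_p$

For bounded $Y$, if (1) holds and (2) holds almost everywhere, Theorem 1 and bounded convergence give $\int|\hat m_n-m|\,d\mu\to0$ almost surely. In particular, for $Y\in\{0,1\}$ the error probability of the rule $I_{\{\hat m_n>1/2\}}$ tends almost surely to the Bayes risk. Unbounded responses require a further inequality.

**Theorem 3.** *Let (1) hold, let $K$ have bounded support, and let $E|Y|^p<\infty$, where $1<p<\infty$. Then*

$$E\int\sup_n|\hat m_n(x)|^p\,\mu(dx)\le C\,E|Y|^p, \tag{10}$$

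*where $C$ depends only on $p$, $L$ and $K$. If, moreover, (2) holds almost everywhere $(\mu)$, then*

$$\int|\hat m_n-m|^p\,d\mu\to0\quad\text{almost surely and in mean}. \tag{11}$$

*If (2) fails on a set of positive measure, then (11) fails for the binary response of Theorem 1.*

Thus, under (1) and for such kernels, strong universal $L_p$ consistency is also equivalent to zero capacity.

*Proof.* In proving (10) we may assume $Y\ge0$. For $p>2$, Jensen's inequality bounds $\hat m_n^p$ by the square of the estimate computed from the responses $Y_i^{p/2}$. We may therefore assume $1<p\le2$. We keep the notation of the proof of Theorem 1, with $B_0=V_0=0$. Constants $C$ depend only on $p$, $L$ and $K$.

Fix $x$. We first show that

$$W=\sup_{n\ge1}\frac{D_n}{1+B_{n-1}}\quad\text{satisfies}\quad EW^2\le C. \tag{12}$$

For $l\ge0$, let $n_l$ be the first $n$ with $V_n\ge2^l$, if there is one. Chernoff's bound for independent summands in $[0,1]$ gives

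$$P\{B_{n_l}<2^{l-1}\}\le\exp(-2^l/8).$$

If $2^l\le V_n<2^{l+1}$, the ratio $V_n/(1+B_n)$ is at most $4$ off this event and at most $2^{l+1}$ on it. If $V_n<1$, the ratio is at most $1$. Hence

$$E\sup_n\Big(\frac{V_n}{1+B_n}\Big)^2\le16+\sum_{l\ge0}4^{l+1}\exp(-2^l/8).$$

By (5), $D_n\le2+V_{n-1}/c$, and (12) follows.

Choose $j\ge0$ so that $K(t)=0$ for $t>2^j$. Let $J_i=I_{\{\rho(x,X_i)\le2^jh_i\}}$, and put

$$Q(x)=\sum_{i=1}^\infty D_i^{-p}\,E\{Y_i^pJ_i\}.$$

Since $B_{i-1}$ is independent of $(X_i,Y_i)$, (12) gives

$$\sum_iE\frac{Y_i^pJ_i}{(1+B_{i-1})^p}=\sum_iE\{Y_i^pJ_i\}\,E(1+B_{i-1})^{-p}\le CQ(x). \tag{13}$$

Consider first those $n$ with $B_n\le1$. For them $\hat m_n\le\max_{i\le n}Y_iJ_i$, and $1+B_{i-1}\le2$ for all $i\le n$. Therefore

$$\hat m_n^p\le2^p\sum_{i=1}^\infty\frac{Y_i^pJ_i}{(1+B_{i-1})^p}. \tag{14}$$

For those $n$ with $B_n>1$, we have $\hat m_n\le2A_n/(1+B_{n-1})$. By Lemma 1, $EA_n\le\kappa D_nm^*(x)$. Introduce the martingale

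$$M_n=\sum_{i=1}^n\frac{Z_i-EZ_i}{1+B_{i-1}}.$$

The denominators are nondecreasing, so summation by parts gives $|A_n-EA_n|\le2(1+B_{n-1})\sup_i|M_i|$. Thus, for these $n$,

$$\hat m_n\le2\kappa Wm^*(x)+4\sup_i|M_i|. \tag{15}$$

We have $E|Z_i-EZ_i|^p\le2^pE\{Y_i^pJ_i\}$. Since $p\le2$, the Burkholder–Davis–Gundy inequality and (13) yield

$$E\sup_i|M_i|^p\le C\sum_iE|M_i-M_{i-1}|^p\le CQ(x).$$

Together with (12)–(15), this gives

$$E\sup_n\hat m_n(x)^p\le C\big[m^*(x)^p+Q(x)\big].$$

The sublinear map $f\mapsto f^*$ is bounded on $L_\infty(\mu)$ with constant $1$. By Lemma 2 and the Marcinkiewicz interpolation theorem, $\int(m^*)^p\,d\mu\le C\int m^p\,d\mu\le C\,EY^p$. Lemma 4 with $\varphi(u)=(L^{j+1}/u)^p$ gives

$$\int Q\,d\mu\le\frac{L^{(j+1)p}}{p-1}\,EY^p.$$

This proves (10).

If (2) holds almost everywhere, then by Theorem 1 and Fubini's theorem, almost surely $\hat m_n\to m$ almost everywhere. Both assertions in (11) follow from (10) by dominated convergence.

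For the binary response, the proof of Theorem 1 shows that at each $x\notin\Delta$ the estimate has an almost sure limit, which differs from $1/2$ with positive probability. If $\mu(\Delta)<1$, bounded convergence shows that $E\int|\hat m_n-m|^p\,d\mu$ does not tend to zero. The integral is bounded by $1$, so it does not tend to zero almost surely either. ∎

## 5. Necessity of the Bandwidth Condition

Let $\theta=2^{1/6}$, and let $e_{j,l}$, $1\le l\le j$, be orthonormal vectors in $\ell_2$. Define $\mathcal X_0$ to be the set of all empty, finite or infinite sums

$$\sum_k\theta^{-j_k}e_{j_k,l_k},\qquad j_1\ge9,\quad j_{k+1}\ge2j_k,\quad1\le l_k\le j_k.$$

The measures used below follow an idea of Preiss [16], also used in [3, 15]: a point of small mass is closer to many points than they are to one another. Here a single set of dimension zero serves for all kernels and bandwidths.

**Theorem 4.** *The set $\mathcal X_0$ is compact and has box dimension zero. For every $a>0$, the estimate $\hat m_n$ with $h_n=n^{-a}$ is strongly universally consistent on $\mathcal X_0$. On the other hand, let $\tilde m_n$ be either*

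(i) *the nonrecursive estimate $\bar m_n$ with any sequence of positive numbers $h_n$, or*

(ii) *the recursive estimate $\hat m_n$ with a nonincreasing sequence violating (1).*

*Then there are a distribution on $\mathcal X_0\times\{0,1\}$ with $Y=m(X)$, and a set $T$ with $\mu(T)=1/2$ and $m=0$ on $T$, such that $\tilde m_n(x)$ does not tend to $0$ in probability at any $x\in T$. If $\inf h_n=0$, then along one subsequence $\tilde m_n(x)\to1$ in probability for all $x\in T$.*

Combining this with Section 3 gives the analogue for metric spaces of the characterization in [6].

**Theorem 5.** *Let $d>0$ and let $\{h_n\}$ be positive and nonincreasing. The following are equivalent:*

(a) *$\hat m_n$ is weakly consistent for all distributions with binary $Y$ on every compact subset of $\ell_2$ that belongs to $\mathcal C_d$;*

(b) *$\hat m_n$ is strongly consistent for all distributions with $E|Y|<\infty$ on every space in $\mathcal C_d$;*

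(c) *conditions (1) and (3) hold.*

*Proof of Theorem 4.* The set $\mathcal X_0$ is a continuous image of a closed subset of $\prod_j\{0,1,\dots,j\}$, so it is compact. Since $j_{k+1}-j_k\ge9$ and $\theta^{-18}=1/8$,

$$\Big\|\sum_{i\ge k}\theta^{-j_i}e_{j_i,l_i}\Big\|\le(8/7)^{1/2}\theta^{-j_k}\le\theta^{1-j_k}. \tag{16}$$

A sum has at most $\log_2J$ terms with $j_k\le J$. By (16), $\mathcal X_0$ is covered by at most $(J^2+1)^{\log_2J}$ balls of radius $\theta^{-J}$. Hence its box dimension is zero, and it belongs to every $\mathcal C_d$. Part (i) of the Corollary, with $d=1/a$, gives the consistency assertion.

Suppose that $\inf h_n>0$. Take distinct points $x_0,x_1\in\mathcal X_0$ at distance at most $\inf h_n$. Give each mass $1/2$, and let $Y=I_{\{X=x_1\}}$. All weights at $x_0$ lie in $[c,1]$, so $\tilde m_n(x_0)\ge cn^{-1}\sum_{i\le n}Y_i\to c/2$. Thus $T=\{x_0\}$ has the required property.

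From now on let $\inf h_n=0$. Put $g_n(t)=nK(t/h_n)$ in case (i), and $g_n=G_n$ in case (ii). In both cases $g_n$ is nonincreasing and $g_n(h_n)\ge cn$. We claim that, for every $\Lambda\ge1$, there are pairs $(n,j)$, with both entries arbitrarily large, such that

$$g_n(\theta^{1-j})\ge\frac\Lambda2\Big[1+\frac nj+g_n(\theta^{3-j})\Big]. \tag{17}$$

By (4), fix an integer $r\ge1$ with $K(\theta^r/2)<c\Lambda^{-r}/2$. There is a sequence of indices $n\to\infty$ along which $h_n\to0$ and

$$g_n(\theta^rh_n)<cn\Lambda^{-r}. \tag{18}$$

In case (i), this is clear because (18) holds for all $n$. In case (ii), for each $L$ there is $\nu$ with $h_{L\nu}>h_\nu/2$. Take $n=L\nu$. Then $h_i<2h_n$ for $i>\nu$, so

$$g_n(\theta^rh_n)\le n/L+nK(\theta^r/2).$$

This gives (18) for all large $L$, and $n\to\infty$ as $L\to\infty$.

For $n$ in this sequence, let $l\in\{1,\dots,r\}$ be least with $g_n(\theta^lh_n)<cn\Lambda^{-l}$, and set $t=\theta^{l-1}h_n$. Then

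$$g_n(t)\ge cn\Lambda^{-r},\qquad g_n(\theta t)\le g_n(t)/\Lambda.$$

Choose the integer $j$ with $\theta^{1-j}\le t<\theta^{2-j}$. By monotonicity, $g_n(\theta^{1-j})\ge g_n(t)$ and $g_n(\theta^{3-j})\le g_n(t)/\Lambda$. Along the sequence $t\to0$ and $j\to\infty$, so eventually

$$1+n/j\le cn\Lambda^{-r-1}\le g_n(t)/\Lambda.$$

This proves (17).

Now choose pairs $(n_k,j_k)$ inductively, with $n_k$ increasing, $j_1\ge9$ and $j_k\ge2j_{k-1}$, so that (17) holds with $\Lambda/2=4^kj_1\cdots j_{k-1}$. Let $\tau,U_1,U_2,\dots$ be independent, with $U_k$ uniform on $\{1,\dots,j_k\}$ and

$$P\{\tau=k\}=2^{-k-1}\quad(k\ge1),\qquad P\{\tau=\infty\}=1/2.$$

Set

$$X=\sum_{k<\tau}\theta^{-j_k}e_{j_k,U_k},\qquad Y=I_{\{\tau<\infty\}}.$$

Then $Y$ is a function of $X$. Let $T$ be the set of infinite sums $x=\sum_k\theta^{-j_k}e_{j_k,l_k}$ with these $j_k$. We have $\mu(T)=1/2$ and $m=0$ on $T$.

Fix $x\in T$. Write $\tilde m_{n_k}(x)=H_k/(H_k+H_k')$, where $H_k$ and $H_k'$ are the total weights of the observations with response $1$ and $0$, respectively.

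The event $\{\tau=k,\ U_i=l_i\text{ for }i<k\}$ has probability $2^{-k-1}/(j_1\cdots j_{k-1})$. On it $Y=1$ and, by (16), $\|X-x\|\le\theta^{1-j_k}$. Hence

$$EH_k\ge\frac{2^{-k-1}}{j_1\cdots j_{k-1}}\,g_{n_k}(\theta^{1-j_k}).$$

If $Y=0$, then either $U_k=l_k$ or $\|X-x\|\ge\sqrt2\,\theta^{-j_k}=\theta^{3-j_k}$. Hence

$$EH_k'\le n_k/j_k+g_{n_k}(\theta^{3-j_k}).$$

By (17),

$$EH_k\ge2^{k-1}(1+EH_k'). \tag{19}$$

The summands of $H_k$ are independent and lie in $[0,1]$, so $\operatorname{var}H_k\le EH_k$. By the inequalities of Chebyshev and Markov, $H_k/EH_k\to1$ and $H_k'/EH_k\to0$ in probability. Therefore $\tilde m_{n_k}(x)\to1$ in probability. ∎

*Proof of Theorem 5.* The Corollary shows that (c) implies (b), and (b) clearly implies (a). Assume (a). Since $\mathcal X_0\in\mathcal C_d$, Theorem 4 gives (1).

Next take a compact subset of a Euclidean space with a probability measure under which balls of radius $t\le1$, centered in the set, have measure comparable to $t^d$. A product of $q>d$ self-similar Cantor sets, each of dimension $d/q$, is such a set. It belongs to $\mathcal C_d$ and embeds isometrically in $\ell_2$. Part (i) of the Corollary now gives (3). ∎

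*Remark 1.* In case (i) of Theorem 4, take the window kernel and $h_n=1/n$. By (19), the averages of $m$ over the balls $S_{h_{n_k}}(x)$ tend to $1$ on $T$, where $m=0$. The differentiation theorem thus fails in $\mathcal X_0$. By the theorem of Pestov [15] quoted in Section 1, the $k$-nearest neighbor classifier is not universally consistent there.

*Remark 2.* Condition (1) implies $h_n=O(n^{-1/\log_2L})$, so (3) cannot then hold for all $d$. By Theorem 5, no nonincreasing bandwidth sequence makes $\hat m_n$ universally consistent on the whole of $\ell_2$. Some restriction on the space or the distribution is therefore unavoidable.

## Appendix

*Proof of Lemma 2.* Fix an integer $M$. Let $E_M$ be the Borel set of those $x$ for which

$$\int N_n(\rho(x,y))|f(y)|\,\mu(dy)>\lambda D_n(x)$$

for some $n\le M$, and let $n(x)$ be the least such $n$. The sets $E_M$ increase to $\{f^*>\lambda\}$. It suffices to bound $\mu(E_M)$, which we may assume positive. For $x\in E_M$ and $y\in\mathcal X$, put

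$$w(x,y)=\min\{n(x)+1,\ N(\rho(x,y))\},\qquad D(x)=\int w(x,y)\,\mu(dy)=D_{n(x)}(x).$$

Since $\rho(x,z)\le2\max\{\rho(x,y),\rho(z,y)\}$, Lemma 1 gives

$$\min\{w(x,y),w(z,y)\}\le L\,w(x,z)\qquad(x,z\in E_M,\ y\in\mathcal X). \tag{20}$$

Define

$$u(z)=\int_{E_M}\frac{w(x,z)}{D(x)}\,\mu(dx).$$

By Fubini's theorem, $\int u\,d\mu=\mu(E_M)$. By Markov's inequality, the set $F=\{z\in E_M:u(z)\le2\}$ satisfies $\mu(F)\ge\mu(E_M)/2$.

Take any $y\in\mathcal X$. The function $w(\cdot,y)$ has finitely many values, so it attains its maximum over $F$ at some $z\in F$. By (20), $w(x,y)\le Lw(x,z)$ for all $x\in F$. Hence

$$\int_F\frac{w(x,y)}{D(x)}\,\mu(dx)\le Lu(z)\le2L.$$

As this holds for every $y$,

$$\lambda\mu(F)\le\int_F\int\frac{w(x,y)}{D(x)}|f(y)|\,\mu(dy)\,\mu(dx)\le2L\int|f|\,d\mu.$$

Since $\mu(E_M)\le2\mu(F)$, the lemma follows. ∎

*Proof of Lemma 3.* For $x\in\Delta$, put

$$\omega_f(x)=\limsup_n\frac1{D_n(x)}\int N_n(\rho(x,y))|f(y)-f(x)|\,\mu(dy).$$

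By Lemma 1, $G_n\le\kappa N_n$, and $\limsup_nD_n/V_n\le1/c$ on $\Delta$. It therefore suffices to show that $\omega_f=0$ almost everywhere on $\Delta$.

Let $g$ be bounded and continuous. For every $\delta>0$, the $n$th quotient in the definition of $\omega_g(x)$ is at most

$$\sup_{y\in S_\delta(x)}|g(y)-g(x)|+\frac{2N(\delta)\sup|g|}{D_n(x)}.$$

Letting $n\to\infty$ and then $\delta\to0$ shows that $\omega_g=0$ on $\Delta$. Consequently, $\omega_f\le(f-g)^*+|f-g|$ on $\Delta$. By Lemma 2 and Markov's inequality,

$$\mu\{x\in\Delta:\omega_f(x)>2\lambda\}\le\frac{4L+1}\lambda\int|f-g|\,d\mu.$$

Bounded continuous functions are dense in $L_1(\mu)$, so the left side vanishes for every $\lambda>0$. ∎
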